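\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Four-Thirds Law for Real Diagonal Shifts of the Helmholtz Operator and Its Consequences for Lopsided HSS Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

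\begin{abstract}
Lopsided splitting methods for $(W+\iu T)x=b$ rely on a real indefinite matrix with a wide spectral gap at the origin. We ask how wide a gap a real diagonal matrix $V$ can open when $T$ is the Helmholtz operator $-\Delta-I$, or its standard finite difference matrix, on a periodic box in two or three dimensions. Suppose that the entries of $V$ have a small root mean square $v$. We prove that, near the origin, $T+V$ has the same eigenvalue count per unit volume as $T$ shifted by the mean of $V$. On large boxes and fine meshes the error is $O(v^{4/3})$, up to logarithms. No smoothness or randomness of $V$ is assumed, and in two dimensions the exponent in this count is optimal. It follows that for every bounded real potential on $\R^2$ or $\R^3$, the spectral gaps at high energy $E$ have width $O(E^{-1/3})$, up to logarithms. It also follows that, for small damping $W=\eta I$ on large boxes and fine meshes, every preconditioner $T+V$ with $V$ real and diagonal leaves a Euclidean condition number of order at least $\eta^{-1/4}$, up to logarithms. In one dimension a single cosine makes this condition number bounded.
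\end{abstract}

\section{Introduction}

Our starting point is the complex symmetric system
\begin{equation}\label{eq:system}
Ax=b,\qquad A=W+\iu T,
\end{equation}
in which $W$ and $T$ are real and symmetric, $W$ is positive definite and $T$ is indefinite. Such systems describe time-harmonic waves in lossy media. The basic example is the damped Helmholtz equation. When lengths are scaled so that the wave number is one, it has $T=-\Delta-I$ and $W=\eta I$, where $\eta$ is the loss factor. High frequency then corresponds to a large domain.

The HSS method \cite{HSS} and its variants MHSS \cite{MHSS} and PMHSS \cite{PMHSS} have led to many iterations that solve \eqref{eq:system} through real subsystems. For positive semidefinite $T$, the real matrix $T+W$ is a uniformly good preconditioner. The indefinite case is still being studied \cite{APS,MS}. Zhang and Wang \cite{ZW} proposed for it the lopsided HSS iteration and its preconditioned form PLHSS, whose preconditioners are multiples of $T$ and of $T+W/\alpha$. Their convergence factors are small when the spectrum of $T$ has a gap at the origin that is wide in comparison with $W$.

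On a large domain the Helmholtz operator has no such gap, and a scalar shift cannot create one. A variable shift can. If $V$ is real and diagonal, then $T+V$ has the sparsity pattern of $T$, and in one dimension the choice $V=2\eta\cos 2x$ gives a preconditioner whose quality is independent of $\eta$ and of the length of the domain (Example~\ref{ex:1d}). The same matrix $T+V$ describes an inhomogeneous medium. So both the design of preconditioners and the range of validity of PLHSS lead to one question: how wide a gap can a small real $V$ open in higher dimensions?

This is a question about Schr\"odinger operators, and much is known when $V$ has structure. A smooth periodic potential in dimension $d\ge2$ has only finitely many gaps \cite{Par}, and so does a generic quasi-periodic one \cite{KPS}. For smooth periodic potentials the integrated density of states has two-term \cite{HM} and even complete \cite{PS} asymptotic expansions, and the latter extend to a class of almost periodic potentials. On the other hand, a bounded potential can have gaps at arbitrarily high energies in any dimension \cite{DFG}. For general potentials, Bourgain and Klein \cite{BK} proved log-H\"older continuity of the density of states in dimensions up to three, and Frank, Lewin, Lieb and Seiringer \cite{FLLS} bounded the second-order change in the sum of the eigenvalues below a fixed level. We know of no general bound for the gaps, or for the remainder in the eigenvalue count, that improves on the order $\|V\|_\infty$ given by the min--max principle. In one dimension that order is attained.

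In this paper we replace the exponent $1$ by $4/3$ in two and three dimensions, up to logarithms, and we replace the maximum norm by the root mean square. The result holds for every small real diagonal shift of the Laplacian, or of its standard finite difference matrix on a fine mesh, on a large periodic box. For the eigenvalue count in two dimensions, the exponent is optimal. In particular, the high-energy gaps of every bounded potential on $\R^2$ or $\R^3$ shrink to zero at a power rate.

The proof splits $T+V$ by direction of propagation, and it borrows several ideas. The decomposition of the sphere into caps, with the counting of their differences, goes back to Fefferman \cite{Fef}. Absorbing the slowly varying part of $V$ into a phase along rays is the eikonal approximation. The gain from averaging this phase over directions is the mechanism of the velocity averaging lemma \cite{GLPS}. The last step uses a Sylvester equation, as in Davis and Kahan \cite{DK}. The extremal example superposes Bragg gratings in many directions, a design used for low-contrast optical media by Maiwald et al.\ \cite{Mai}.

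Section~\ref{sec:count} states the counting theorem and reduces it to an estimate in infinite volume. Section~\ref{sec:split} constructs the directional splitting and proves that estimate. Section~\ref{sec:prec} treats the PLHSS iteration and diagonally shifted preconditioners. Section~\ref{sec:ex} gives two analytic examples, one of which shows that the exponent is optimal.

\section{Eigenvalue counts under a real diagonal shift}\label{sec:count}

Let $d\in\{2,3\}$. On a periodic box of side $L$, let $\Delta_h$ be the $(2d+1)$-point Laplacian with mesh width $h$, where $L/h$ is an integer. We allow $h=0$, which stands for the undiscretized Laplacian. Put $T=-\Delta_h-I$. Let $V$ be a real diagonal matrix or, if $h=0$, a bounded real function. We write $\av f$ for the mean value of $f$ and $|f|_2=\av{|f|^2}^{1/2}$ for its root mean square. Define
\[
\nu(e)=L^{-d}\,\#\{\text{eigenvalues of $T+V$ smaller than $e$}\},
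\qquad c_2=\frac1{4\pi},\quad c_3=\frac1{6\pi^2}.
\]

\begin{thm}\label{thm:main}
There are absolute constants $C,C_1,\gamma,r_0>0$ with the following property. Suppose that $d\in\{2,3\}$ and
\begin{equation}\label{eq:r}
|V|_2^{4/3}+L^{-1}+h^2\le r\le r_0 .
\end{equation}
(i) For $|e|\le 1/2$,
\[
\bigl|\nu(e)-c_d\,(1+e-\av V)^{d/2}\bigr|\le C\,r\log^\gamma(1/r).
\]
(ii) Every subinterval of $[-1/2,1/2]$ of length $\varepsilon(r):=C_1r\log^\gamma(1/r)$ contains at least $rL^d$ eigenvalues of $T+V$.
\end{thm}

Part (ii) follows from (i), because the derivative of the main term is bounded below. Rescaling gives the following statement, which is proved in Appendix~\ref{app:gap}.

\begin{cor}\label{cor:gap}
Let $V$ be a real measurable function on $\R^d$, $d\in\{2,3\}$, with $\|V\|_\infty\le1$. There are absolute constants $C$ and $E_0$ such that, for $E\ge E_0$,
\[
\operatorname{dist}\bigl(E,\operatorname{spec}(-\Delta+V)\bigr)\le CE^{-1/3}\log^\gamma E .
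\]
If the mean $\av V$ and the integrated density of states $N(E)$ exist as limits over growing periodic boxes, then
\[
\bigl|N(E)-c_d(E-\av V)^{d/2}\bigr|\le CE^{d/2-4/3}\log^\gamma E .
\]
\end{cor}

To prove Theorem~\ref{thm:main} we pass to operators on $L^2(\R^d)$, or on finite sums of translation invariant subspaces of it, that commute with translations by $L\Z^d$. Such an operator $B$ is a direct integral of Floquet fibres $B(\kappa)$, $\kappa\in[-\pi/L,\pi/L)^d$. The fibre $B(\kappa)$ acts on the plane waves with frequencies in $\kappa+\frac{2\pi}L\Z^d$. The trace, rank and Hilbert--Schmidt norm per unit volume are
\[
\tau(B)=\int\operatorname{tr}B(\kappa)\frac{d\kappa}{(2\pi)^d},\qquad
\rk B=\int\operatorname{rank}B(\kappa)\frac{d\kappa}{(2\pi)^d},\qquad
\hs B^2=\tau(B^*B).
\]
The usual matrix inequalities hold for them, fibre by fibre. For example, splitting $X=X_1+X_2$ along the range of $X_2$ and its orthogonal complement gives
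\begin{equation}\label{eq:rank}
\hs X^2\le\hs{X_1}^2+\|X\|^2\rk X_2 .
\end{equation}
In terms of the integral kernel, $\hs B^2$ is the mean over $x$ of $\int|B(x,y)|^2dy$. Write $D=-\iu\nabla$, and let $\|\cdot\|_{2\to\infty}$ be the norm from $L^2$ to $L^\infty$. For a periodic function $f$ and a Fourier multiplier $b(D)$,
\begin{equation}\label{eq:hs}
\hs{fB}\le|f|_2\,\|B\|_{2\to\infty},\qquad
\hs{b(D)fb(D)}^2\le|f|_2^2\int|b|^4d\xi .
\end{equation}

From now on $\delta>0$ is smaller than a suitable absolute constant, and $g=\delta^2$. We write $a\lesssim b$ if $a\le Cb$, and $a\lessapprox b$ if $a\le C\log^C(1/\delta)\,b$, with an absolute constant $C$. The symbol $\one(\cdot)$ denotes a spectral projection.

\begin{prop}\label{prop:main}
Let $\mathcal B\subseteq\R^d$ be a measurable set containing the ball $|\xi|\le2$. Let $t:\mathcal B\to\R$ be measurable, with
\begin{equation}\label{eq:symbol}
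\bigl|t(\xi)-(|\xi|^2-1)\bigr|\le g\quad(|\xi|\le2),\qquad t(\xi)\ge|\xi|^2/10\quad(|\xi|>2).
\end{equation}
Let $V$ be real, bounded and $L\Z^d$-periodic, with $\av V=0$ and $|V|_2^2\le\delta^3$. Let $H$ be the compression of $t(D)+V$ to the space $\mathcal H$ of $L^2$ functions with frequencies in $\mathcal B$. Then
\[
\bigl|\tau(\one(H<0))-c_d\bigr|\lessapprox g .
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) from Proposition~\ref{prop:main}]
Put $E=1+e-\av V\in[1/4,2]$. Divide $T+V-e$ by $E$ and multiply all lengths by $\sqrt E$. This reduces the claim to the case $e=0$, $\av V=0$, and changes $r$ by a bounded factor.

In the Fourier basis, $T+V$ has entries $t_h(\xi)\delta_{\xi\xi'}+\hat V(\xi-\xi')$, where
\[
t_h(\xi)=\sum_{l=1}^d\frac4{h^2}\sin^2\frac{h\xi_l}2-1,\qquad
\xi,\xi'\in\mathcal Z:=\tfrac{2\pi}L\Z^d\cap[-\pi/h,\pi/h)^d,
\]
with the obvious meaning when $h=0$. For $h>0$, the differences $\xi-\xi'$ represent each discrete frequency at most $2^d$ times. We may therefore regard $V$ as the real trigonometric polynomial with these frequencies and coefficients. It has mean zero, and its mean square has grown by a factor of at most $2^d$.

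Let $[\xi]$ be the point of $\frac{2\pi}L\Z^d$ with $\xi-[\xi]\in[-\pi/L,\pi/L)^d$. Set $\mathcal B=\{\xi:[\xi]\in\mathcal Z\}$ and $t(\xi)=t_h([\xi])$. Every Floquet fibre of $H$ is then the matrix $T+V$, so $\tau(\one(H<0))=\nu(0)$. We have $t=|\xi|^2-1+O(h^2+L^{-1})$ for $|\xi|\le2$, and $t_h(\xi)\ge4|\xi|^2/\pi^2-1$ on $\mathcal Z$. Hence the hypotheses of the proposition hold when $g$ is a large enough constant multiple of $r$.
\end{proof}

\section{The directional splitting}\label{sec:split}

This section proves Proposition~\ref{prop:main}. The potential may have size $\delta^{3/2}$, which is much larger than the resolution $g=\delta^2$ that we want. We show that its low frequencies can be absorbed into transport operators, and that what remains is small in a weighted norm after a part of low rank is removed.

Choose a maximal $\delta$-separated set $\theta_1,\dots,\theta_n$ on the unit sphere, so that $n\asymp\delta^{1-d}$. For a unit vector $u$, $|c|\le3/5$ and $a\ge\delta$, the slab $|\theta\cdot u-c|\le a$ contains $O(na)$ of these points. Summation over dyadic slabs gives, for all $a>0$,
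\begin{equation}\label{eq:slab}
\sum_{j=1}^n\bigl(a+|\theta_j\cdot u-c|\bigr)^{-2}\lesssim n\,(a^{-1}+\delta a^{-2}).
\end{equation}

Choose smooth real functions $\chi_0,\dots,\chi_n$ with $\sum_j\chi_j^2=1$ whose derivatives of order $m$ are $O(\delta^{-m})$. We require that $\chi_0$ vanish where $||\xi|-1|\le\delta$, and that $\chi_j$ be supported in $|\xi-\theta_j|\le4\delta$ for $j\ge1$. We identify $\chi_j$ with $\chi_j(D)$. For $j\ge1$ its convolution kernel is $O(w)$, where
\[
w(z)=\delta^d(1+\delta|z|)^{-20}.
\]

Write $V=U+F$, where $U$ contains the Fourier modes with $|q|\le\delta$. Define $T_0=t(D)$ on $\mathcal H$ and, for $j\ge1$,
\[
T_j=t_j(D)+U\quad\text{on }L^2(\R^d),\qquad t_j(\xi)=2\theta_j\cdot(\xi-\theta_j).
\]
Since $|\xi|^2-1=t_j(\xi)+|\xi-\theta_j|^2$, we have $|t-t_j|\le17g$ on the support of $\chi_j$. The operators $T_j$, $j\ge1$, generate explicit unitary groups:
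\begin{equation}\label{eq:group}
e^{\iu sT_j}f(x)=e^{-2\iu s+\iu\Phi_{j,s}(x)}f(x+2s\theta_j),\qquad
\Phi_{j,s}(x)=\int_0^sU(x+2s'\theta_j)\,ds' .
\end{equation}
Finally, put
\[
\Lambda_j=(T_j^2+g^2)^{1/4},\quad B_j=\chi_j\Lambda_j^{-1},\quad
\bT=\operatorname{diag}(T_j),\quad\Lambda=\operatorname{diag}(\Lambda_j),\quad Ju=(\chi_ju)_{j=0}^n .
\]
The map $J$ is an isometry on $\mathcal H$, and $J^*\Lambda^{-1}=(B_0,\dots,B_n)$.

\begin{thm}\label{thm:split}
Under the assumptions of Proposition~\ref{prop:main}, we have on the domain of $H$
\begin{equation}\label{eq:split}
\bT J-JH=\Lambda K\Lambda J,
\end{equation}
where $K=K_1+K_2$ is bounded, $\|K_1\|\le1/4$ and $\hs{K_1}^2+\rk K_2\lessapprox g$.
\end{thm}

The proof needs three lemmas, in which $j$ ranges over $1,\dots,n$.

\begin{lem}\label{lem:ray}
(i) Suppose that a periodic operator $R$ has a kernel with $|R(x,x-z)|\le w(z)m_z(x)$, where each $m_z$ is periodic. Then
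\[
\hs{R\Lambda_j^{-1}}^2\lessapprox n^{-1}\int w(z)\,|m_z|_2^2\,dz .
\]
(ii) Let $z_\parallel$ and $z_\perp$ be the components of $z$ along and across $\theta_j$. Then
\[
|B_jB_j^*(x,x-z)|\lessapprox\beta_j(z):=n^{-1}(1+\delta|z_\perp|)^{-5}(1+g|z_\parallel|)^{-5}.
\]
In particular, $\hs{B_j}^2\le\|B_j\|_{2\to\infty}^2\lessapprox n^{-1}$.\\
(iii) For all real $s$,
\[
\sum_j|\nabla\Phi_{j,s}|_2^2\lesssim ng^2\min\{\delta s^2,\ |s|+gs^2\}.
\]
\end{lem}

\begin{proof}
We have $\Lambda_j^{-2}=\int\rho(s)e^{\iu sT_j}ds$, where $\rho(s)=\pi^{-1}\mathrm K_0(g|s|)$ and $\mathrm K_0$ is the modified Bessel function. Since $0<\mathrm K_0(x)\lesssim(1+\log^+(1/x))e^{-x}$,
\begin{equation}\label{eq:tube}
\int\rho(s)\,w(z+2s\theta_j)\,ds\lesssim\log(1/\delta)\,\beta_j(z).
\end{equation}
Together with \eqref{eq:group} and $w*w\lesssim w$, this proves (ii).

For (i), fix $x$ and put $f(y)=\overline{R(x,y)}$, so that $|f(y)|\le w(x-y)m(y)$ with $m(y)=m_{x-y}(x)$. By \eqref{eq:group}, the inequality $2m(y)m(y')\le m(y)^2+m(y')^2$, and \eqref{eq:tube},
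\[
\|\Lambda_j^{-1}f\|^2\le\iint\rho(s)|f(y)||f(y+2s\theta_j)|\,dy\,ds\lessapprox n^{-1}\int w(z)m_z(x)^2dz .
\]
The left side is the squared norm of the row of $R\Lambda_j^{-1}$ at $x$. Averaging over $x$ gives (i).

For (iii), the Fourier coefficient of $\Phi_{j,s}$ at $q$ has modulus at most $|\hat U(q)|\min\{|s|,|\theta_j\cdot q|^{-1}\}$. Recall that $|q|\le\delta$ and $|U|_2^2\le\delta^3$. The first bound is then immediate. For the second, \eqref{eq:slab} with $a=1/(|s||q|)$ gives
\[
\sum_j|q|^2\min\{s^2,|\theta_j\cdot q|^{-2}\}\lesssim n(\delta|s|+\delta^3s^2).\qedhere
\]
\end{proof}

The phases $\Phi_{j,s}$ need not be small. The next lemma uses only their differences between nearby rays.

\begin{lem}\label{lem:comm}
The operators $C_j=\Lambda_j^{-1}[U,\chi_j]\Lambda_j^{-1}$ satisfy $\sum_j\hs{C_j}^2\lessapprox g$.
\end{lem}

\begin{proof}
Left and right multiplication by $e^{\iu sT_j}$ are commuting unitary groups on the Hilbert space of periodic operators with finite norm $\hs\cdot$. Let $\sigma(d\lambda,d\lambda')$ be their joint spectral measure at the element $\chi_j$. It is symmetric in $\lambda$ and $\lambda'$, because $\chi_j$ is self-adjoint. Put $|\lambda|_g=(\lambda^2+g^2)^{1/2}$. Since $[U,\chi_j]=[T_j,\chi_j]$, the symmetry gives
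\[
\hs{C_j}^2=\int\frac{(\lambda-\lambda')^2}{|\lambda|_g|\lambda'|_g}\,d\sigma
=2\int\frac{(\lambda-\lambda')^2}{|\lambda|_g+|\lambda'|_g}\,\frac{d\sigma}{|\lambda'|_g}.
\]
We have $|\lambda|_g+|\lambda'|_g\gtrsim g+|\lambda-\lambda'|$ and $x^2/(g+|x|)\lesssim\int_0^{1/g}|e^{\iu sx}-1|^2s^{-2}ds$. Therefore
\[
\hs{C_j}^2\lesssim\int_0^{1/g}\hs{(e^{\iu sT_j}\chi_je^{-\iu sT_j}-\chi_j)\Lambda_j^{-1}}^2\,\frac{ds}{s^2}.
\]
By \eqref{eq:group}, $e^{\iu sT_j}\chi_je^{-\iu sT_j}=e^{\iu\Phi_{j,s}}\chi_je^{-\iu\Phi_{j,s}}$. So Lemma~\ref{lem:ray}(i) applies with $m_z$ a constant multiple of $|\Phi_{j,s}-\Phi_{j,s}(\cdot-z)|$, and $|m_z|_2\lesssim|z|\,|\nabla\Phi_{j,s}|_2$. As $\int w(z)|z|^2dz\lesssim1/g$, Lemma~\ref{lem:ray}(iii) yields
\[
\sum_j\hs{C_j}^2\lessapprox g\int_0^{1/g}\min\{\delta,2/s\}\,ds\lessapprox g.\qedhere
\]
\end{proof}

Let $\mu$ range over $g,2g,4g,\dots,\mu_*$, where $\delta\le\mu_*<2\delta$. There are $O(\log(1/\delta))$ such values. Fix a smooth real function $\phi$ that is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. Define a partition of unity by
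\[
\varphi_g(\lambda)=\phi(\lambda/g),\qquad
\varphi_\mu(\lambda)=\phi(\lambda/\mu)-\phi(2\lambda/\mu),\qquad
\varphi_{\mu_*}(\lambda)=1-\phi(2\lambda/\mu_*),
\]
where the middle formula is used for $g<\mu<\mu_*$.

\begin{lem}\label{lem:beam}
There are periodic orthogonal projections $Q_j$ with $\sum_j\tau(I-Q_j)\lessapprox g$ such that the operators $S_{j\mu}=\varphi_\mu(T_j)B_jQ_j$ satisfy
\begin{equation}\label{eq:beam1}
\|S_{j\mu}\|\lesssim\mu^{-1/2},\qquad\|S_{j\mu}\|_{2\to\infty}^2\lessapprox n^{-1}.
\end{equation}
Moreover, for $\mu<\mu_*$ and $1\le k\le n$, with $a_{jk}=|\theta_j-\theta_k|$,
\begin{equation}\label{eq:beam2}
\|T_jS_{j\mu}\|_{2\to\infty}^2\lessapprox\mu^2n^{-1},\qquad
\|(T_k+a_{jk}^2)S_{j\mu}\|\lesssim\mu^{1/2}+a_{jk}.
\end{equation}
\end{lem}

\begin{proof}
The operators $\varphi_\mu(T_j)$, and $\mu^{-1}T_j\varphi_\mu(T_j)$ for $\mu<\mu_*$, are integrals of $e^{\iu sT_j}$ against measures of bounded total variation. By \eqref{eq:group} they are uniformly bounded on $L^\infty$. Both $L^2\to L^\infty$ estimates thus follow from Lemma~\ref{lem:ray}(ii), for any choice of $Q_j$.

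For $\mu<\mu_*$, consider the vector-valued operator $N_{j\mu}=[D,\varphi_\mu(T_j)]B_j$. We have $[D,e^{\iu sT_j}]=(\nabla\Phi_{j,s})e^{\iu sT_j}$. Hence \eqref{eq:hs}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:ray} give
\[
\sum_j\hs{N_{j\mu}}^2\lessapprox g^2\int|\hat\varphi_\mu(s)|\,(|s|+gs^2)\,ds\lesssim g^2/\mu\le g .
\]
Put $E_{j\mu}=\one(|T_j|\le\mu)$, and let $Q_j=\one(\Omega_j\le1)$, where
\[
\Omega_j=\sum_{\mu<\mu_*}N_{j\mu}^*N_{j\mu}+\sum_\mu E_{j\mu}C_j^*C_jE_{j\mu}.
\]
Then $\sum_j\tau(I-Q_j)\le\sum_j\tau(\Omega_j)\lessapprox g$ by Lemma~\ref{lem:comm}. Also $\|N_{j\mu}Q_j\|\le1$ and $\|C_jE_{j\mu}Q_j\|\le1$.

The bound on $\|S_{j\mu}\|$ is trivial for $\mu=g$. For $\mu>g$, the function $\varphi_\mu$ vanishes on $|\lambda|\le\mu/2$, and
\[
\varphi_\mu(T_j)B_j=\varphi_\mu(T_j)\chi_j\Lambda_j^{-1}(I-E_{j\mu})
+\varphi_\mu(T_j)T_j^{-1}\bigl(\chi_jT_j\Lambda_j^{-1}+\Lambda_jC_j\bigr)E_{j\mu}.
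\]
After multiplication by $Q_j$ on the right, each of the three terms has norm $O(\mu^{-1/2})$.

Finally, for $\mu<\mu_*$ the operator
\[
(D-\theta_j)S_{j\mu}=\varphi_\mu(T_j)(D-\theta_j)\chi_j\Lambda_j^{-1}Q_j+N_{j\mu}Q_j
\]
has norm $O(\delta g^{-1/2}+1)=O(1)$. The last claim now follows from $\|T_jS_{j\mu}\|\le2\mu\|S_{j\mu}\|$ and the identity
\[
T_k+a_{jk}^2=T_j+2(\theta_k-\theta_j)\cdot(D-\theta_j),
\]
in which $U$ has cancelled.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
The operator $\bT J-JH$ is bounded. Its row $0$ is $-\chi_0V$, and its row $j\ge1$ is
\[
R_j+[U,\chi_j]-\chi_jF,\qquad R_j=\chi_j\,(t_j-t)(D).
\]
So \eqref{eq:split} holds with $K=\Lambda^{-1}(\bT J-JH)(B_0,\dots,B_n)$. It suffices to obtain the decomposition without the condition $\|K_1\|\le1/4$. Indeed, the part of $K_1$ with singular values above $1/4$ has rank at most $16\hs{K_1}^2$ and can be moved to $K_2$.

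\emph{Step 1: linearization and outer blocks.} Since $\|J^*\Lambda^{-1}\|^2\le1/g$ and $\hs{\Lambda_j^{-1}R_j}\le17g\hs{B_j}$, the operators $R_j$ contribute a term of squared Hilbert--Schmidt norm $\lessapprox g$. We omit them from now on. By \eqref{eq:symbol}, the multiplier $B_0=b(D)$ satisfies $\|b\|_\infty^2\lesssim1/\delta$ and, because $d\le3$, $\int b^4\lesssim1/\delta$. By \eqref{eq:hs} and Lemma~\ref{lem:ray}(i),(ii),
\[
\hs{B_0VB_0}^2\lesssim g,\qquad
\hs{B_0VB_j}^2+\hs{\Lambda_j^{-1}(U\chi_j-\chi_jV)B_0}^2\lessapprox g/n .
\]
This disposes of row $0$ and column $0$. The remaining blocks are $\Lambda_j^{-1}[U,\chi_j]B_k-B_j^*FB_k$ with $j,k\ge1$. By a change of total rank $\lessapprox g$, we replace them by
\[
\Lambda_j^{-1}[U,\chi_j]B_kQ_k-Q_jB_j^*FB_kQ_k .
\]

\emph{Step 2: low frequencies.} The first term vanishes unless $a_{jk}\le9\delta$, which leaves $O(1)$ values of $k$ for each $j$. For these values and $\mu<\mu_*$, Lemma~\ref{lem:beam} gives $\|\Lambda_j^2S_{k\mu}\|\lesssim\mu^{1/2}$. Hence $\|\Lambda_jS_{k\mu}\|^2\le\|S_{k\mu}\|\,\|\Lambda_j^2S_{k\mu}\|\lesssim1$. Write
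\[
\Lambda_j^{-1}[U,\chi_j]B_kQ_k=\sum_{\mu<\mu_*}C_j\Lambda_jS_{k\mu}+\Lambda_j^{-1}[U,\chi_j]S_{k\mu_*}.
\]
By Lemma~\ref{lem:ray}(i) and \eqref{eq:beam1}, the last term has squared Hilbert--Schmidt norm $\lessapprox(\delta^3/n)/\delta=g/n$. Lemma~\ref{lem:comm} now shows that the squared norms of these blocks have sum $\lessapprox g$.

In the second term we may replace $F$ by its part $F_{jk}$ with frequencies in the ball
\begin{equation}\label{eq:ball}
|q-(\theta_j-\theta_k)|\le8\delta .
\end{equation}
We bound each squared norm by a weighted sum of the numbers $|\hat F(q)|^2$. Since $|F|_2^2\le\delta^3$, it is enough to show that each fixed $q$ receives total weight $\lessapprox1/\delta$. Note that $|q|>\delta$, and that for given $q$ and $k$ only $O(1)$ indices $j$ satisfy \eqref{eq:ball}.

\emph{Step 3: pairs with $a_{jk}\ge1$.} Put $p=\theta_j+\theta_k$. The sine of the angle between $\theta_j$ and $\theta_k$ is $a_{jk}|p|/2\ge|p|/2$. Using Lemma~\ref{lem:ray}(ii) and integrating first along $\theta_j$, we get
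\[
\hs{B_j^*F_{jk}B_k}^2=\tau\bigl(\overline{F_{jk}}B_jB_j^*F_{jk}B_kB_k^*\bigr)
\lessapprox|F_{jk}|_2^2\int\beta_j\beta_k\,dz
\lesssim\frac{|F_{jk}|_2^2}{n\delta\,(\delta+|p|)} .
\]
Fix $q$ and consider the pairs that satisfy \eqref{eq:ball}. We may assume $|q|\ge1/2$. Since $p\perp\theta_j-\theta_k$, the vector $p$ lies within $O(\delta)$ of the hyperplane $q^\perp$. Each ball of radius $\delta$ contains the vectors $p$ of only $O(1)$ of these pairs. Hence
\[
\sum\frac1{\delta+|p|}\lesssim\delta^{1-d}\int_{p\in\R^{d-1},\,|p|\le3}\frac{dp}{\delta+|p|}\lessapprox n,
\]
and the total weight is $\lessapprox1/\delta$.

\emph{Step 4: pairs with $a_{jk}<1$.} We have $Q_jB_j^*F_{jk}B_kQ_k=\sum_{\mu,\mu'}S_{j\mu'}^*F_{jk}S_{k\mu}$. It suffices to treat one pair $\mu,\mu'$. By taking adjoints, we may assume $\mu\le\mu'$. If $\mu'=\mu_*$, then \eqref{eq:hs} and \eqref{eq:beam1} give the weight $\lessapprox1/(n\delta)$ for each of $O(n)$ pairs, which is enough.

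Let $\mu'<\mu_*$. Write $a=a_{jk}$, $m=\mu'+\delta a$, $S'=S_{j\mu'}$ and $S=S_{k\mu}$. Define a trigonometric polynomial $f$ by
\[
\hat f(q)=\frac{\hat F_{jk}(q)}{2\theta_k\cdot q+a^2+\iu m}.
\]
Since $f$ commutes with $U$, we have $F_{jk}=[T_k,f]+(a^2+\iu m)f$. Therefore
\[
S'^*F_{jk}S=\bigl((T_k+a^2-\iu m)S'\bigr)^*fS-S'^*fT_kS .
\]
Lemma~\ref{lem:beam} gives $\|(T_k+a^2-\iu m)S'\|\lesssim\mu'^{1/2}+a$, because $\mu'\ge\delta^2$. Applying \eqref{eq:hs} to both terms and using $\mu^2/\mu'\le\mu'$, we obtain
\[
\hs{S'^*F_{jk}S}^2\lessapprox n^{-1}(\mu'+a^2)\,|f|_2^2 .
\]
If \eqref{eq:ball} holds, then $a\le9|q|$, $a^2=|q|^2+O(\delta|q|)$ and $m\asymp m_q:=\mu'+\delta|q|$. Also $|q|\le6/5$. We apply \eqref{eq:slab} with $c=-|q|/2$ and with $m_q/|q|\ge\delta$ in place of $a$. The total weight of $q$ is then
\[
\lessapprox\frac{\mu'+|q|^2}n\sum_k\bigl(m_q+\bigl|2\theta_k\cdot q+|q|^2\bigr|\bigr)^{-2}
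\lesssim\frac{\mu'+|q|^2}{(\mu'+\delta|q|)\,|q|}\le\frac1{|q|}+\frac1\delta\le\frac2\delta .\qedhere
\]
\end{proof}

We can now compare the negative spectral subspaces of $H$ and $\bT$.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $\Pi=\one(\bT<0)$. Since $J$ is an isometry,
\begin{equation}\label{eq:diff}
\tau(J^*\Pi J)-\tau(\one(H<0))=\hs{\Pi J\,\one(H\ge0)}^2-\hs{(I-\Pi)J\,\one(H<0)}^2 .
\end{equation}
We show that the first trace is $c_d+O(g)$ and that both terms on the right are $\lessapprox g$.

\emph{Step 1: the trace.} Let $j\ge1$. Let $\sigma_j$ be the spectral measure of $2\theta_j\cdot D+U$, acting on periodic functions with the norm $|\cdot|_2$, at the constant function $1$. It is a probability measure with mean $\av U=0$ and second moment $|U|_2^2\le\delta^3$. The spectral measure of $T_j$ at the plane wave $e^{\iu\xi\cdot x}$, in its Floquet fibre, is the translate of $\sigma_j$ by $t_j(\xi)$. Hence
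\[
\tau\bigl(\chi_j\one(T_j<0)\chi_j\bigr)=\int\psi_j(-\lambda)\,d\sigma_j(\lambda),\qquad
\psi_j(e)=\int_{t_j<e}\chi_j^2\,\frac{d\xi}{(2\pi)^d}.
\]
As $|\psi_j''|\lesssim\delta^{d-2}$, this equals $\psi_j(0)+O(\delta^{d+1})$. The $n$ errors add up to $O(g)$. On the support of $\chi_j$, the conditions $t_j<0$ and $|\xi|<1$ differ only in the shell $0\le|\xi|^2-1\le16g$. On the support of $\chi_0$, the conditions $t<0$ and $|\xi|<1$ agree. Summation over $j$ gives $\tau(J^*\Pi J)=c_d+O(g)$.

\emph{Step 2: an a priori estimate.} Let $\omega\ge g$, let $P$ be the spectral projection of $H$ for a subinterval of $[-2\omega,2\omega]$, and put $Y=\Lambda JP$. The trace $\tau(P)$ is finite by \eqref{eq:symbol}. By \eqref{eq:split},
\begin{equation}\label{eq:syl}
\bT JP-JPH=\Lambda KY .
\end{equation}
With $E=\one(|\bT|>\omega)$, this gives $Y=Y_0+MKY$, where
\[
Y_0=(I-E)\Lambda JP+E\Lambda\bT^{-1}JPH,\qquad M=E\Lambda^2\bT^{-1}.
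\]
Here $\|Y_0\|\le4\sqrt\omega$ and $\|M\|\le\sqrt2$, so that $\|MK_1\|\le1/2$. Consequently
\begin{equation}\label{eq:Y}
Y=Y_1+Y_2,\qquad\|Y_1\|\le8\sqrt\omega,\qquad\rk Y_2\lessapprox g,
\end{equation}
where $Y_1=(I-MK_1)^{-1}Y_0=Y_1P$ and $Y_2=(I-MK_1)^{-1}MK_2Y$.

\emph{Step 3: the central window.} Take $P=\one(|H|<g)$ and $\omega=g$. Then
\[
P=J^*\Lambda^{-1}Y=B_0(Y_1)_0+\sum_{j\ge1}B_j(Y_1)_j+J^*\Lambda^{-1}Y_2 .
\]
The first term $X_0$ satisfies $X_0=X_0P$ and $\|X_0\|\lesssim\sqrt\delta$, so $\|X_0\|\le1/2$. The second has squared Hilbert--Schmidt norm at most $64g\sum_{j\ge1}\hs{B_j}^2\lessapprox g$. The third has rank $\lessapprox g$. By \eqref{eq:rank},
\[
\tau(P)\le4\hs{P-X_0}^2\lessapprox g .
\]

\emph{Step 4: dyadic windows.} Take $P=\one(\omega\le H<2\omega)$ with $\omega\ge g$. Put $Z=\Pi JP$ and $G=\Pi(\bT-3\omega/2)^{-1}$, where the inverse is taken on the range of $\Pi$. Then \eqref{eq:syl} becomes
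\[
X:=Z-GZ\,(H-3\omega/2)P=G\Lambda KY .
\]
We have $\|G\|\,\|(H-3\omega/2)P\|\le1/3$. Hence $\|X\|\le4/3$ and $\hs Z\le\frac32\hs X$. We also have $\|G\Lambda\|\le\omega^{-1/2}$. By \eqref{eq:Y}, $X$ is the sum of $G\Lambda K_1Y_1$, whose Hilbert--Schmidt norm is at most $8\hs{K_1}$, and an operator of rank $\lessapprox g$. So \eqref{eq:rank} gives $\hs{\Pi JP}^2\lessapprox g$. With all signs reversed, the same argument gives $\hs{(I-\Pi)J\,\one(-2\omega<H\le-\omega)}^2\lessapprox g$. The range $g\le|H|<2$ is covered by $O(\log(1/\delta))$ such windows.

\emph{Step 5: the tails.} By the Birman--Schwinger principle and \eqref{eq:hs},
\[
\tau(\one(H\le-2))\le\hs{(T_0+2)^{-1/2}V(T_0+2)^{-1/2}}^2\lesssim\delta^3 .
\]
Let $P=\one(H\ge2)$ and $E_0=\one(|D|\le3/2)$. Then $\Pi J=\Pi JE_0$, $\|T_0E_0\|\le3/2$, and $E_0P=(T_0E_0P+E_0VP)H^{-1}P$. It follows that
\[
\hs{E_0P}\le\tfrac34\hs{E_0P}+\tfrac12\hs{E_0V},
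\]
and so $\hs{\Pi JP}^2\le\hs{E_0P}^2\lesssim\delta^3$. Steps 3--5 bound both terms on the right of \eqref{eq:diff}.
\end{proof}

\section{The PLHSS iteration and diagonally shifted preconditioners}\label{sec:prec}

In this section $h>0$ and $d\in\{2,3\}$. We first regard $T_V=T+V$ as the operator of an inhomogeneous medium and consider the system $(W+\iu T_V)x=b$. The two PLHSS schemes singled out in \cite[Section~3]{ZW} have the iteration matrices
\[
G_W(\alpha)=\frac{I+\iu\alpha T_V^{-1}W}{1+\alpha},\qquad
G_T(\alpha)=(1+\iu\alpha)\,T_V^{-1}W(\alpha T_V+W)^{-1}T_V .
\]
We write $\rho(\cdot)$ for the spectral radius.

\begin{thm}\label{thm:plhss}
Assume \eqref{eq:r}. Let $T_V$ be nonsingular, and let $W$ be real symmetric with $W\succeq\eta I$, where $\eta\ge\varepsilon(r)$. Then, for every $\alpha>0$:\\
(i) $\rho(G_W(\alpha))\ge\bigl(1+\varepsilon(r)^2/\eta^2\bigr)^{-1/2}$;\\
(ii) $\rho(G_T(\alpha))>1$ whenever $G_T(\alpha)$ is defined.
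\end{thm}

\begin{proof}
By Theorem~\ref{thm:main}(ii), $T_V$ has an eigenvalue in $[-\varepsilon(r),0)$, with a unit eigenvector $u$. The Rayleigh quotient of $W^{1/2}T_V^{-1}W^{1/2}$ at $W^{-1/2}u$ is at most $-\eta/\varepsilon(r)$. So $T_V^{-1}W$ has an eigenvalue $\zeta\le-\eta/\varepsilon(r)\le-1$.

The corresponding eigenvalue of $G_W(\alpha)$ has modulus $(1+\alpha^2\zeta^2)^{1/2}/(1+\alpha)$. By the Cauchy--Schwarz inequality, this is at least $(1+\zeta^{-2})^{-1/2}$. The corresponding eigenvalue of $G_T(\alpha)$ is $(1+\iu\alpha)\zeta/(\alpha+\zeta)$, and
\[
(1+\alpha^2)\zeta^2-(\alpha+\zeta)^2=\alpha^2(\zeta^2-1)-2\alpha\zeta>0.\qedhere
\]
\end{proof}

Thus, on large boxes and fine meshes, a medium needs a root mean square contrast of at least about $\eta^{3/4}$ before either scheme can converge quickly. Next we keep the medium homogeneous and use $V$ as a design parameter, with no restriction on its size.

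\begin{thm}\label{thm:prec}
There are absolute constants $c,\eta_0>0$ with the following property. Let $A=\eta I+\iu T$, where $0<\eta\le\eta_0$ and $L^{-1}+h^2\le\eta^{4/3}$. For every real diagonal $V$ such that $T+V$ is nonsingular,
\[
\kappa_2\bigl((T+V)^{-1}A\bigr)\ge\frac{c\,\eta^{-1/4}}{\log^\gamma(1/\eta)} .
\]
If $|V|_2\le\eta$, the same bound holds with $\eta^{-1/3}$ in place of $\eta^{-1/4}$.
\end{thm}

\begin{proof}
The matrix $X=(T+V)A^{-1}$ is the transposed inverse of $(T+V)^{-1}A$, so it has the same condition number. For a plane wave $u$ of frequency $\xi\in\mathcal Z$, the ratio
\[
s(\xi)=\frac{\|(T+V)u\|}{\|Au\|}=\frac{|t_h(\xi)+V|_2}{|\eta+\iu t_h(\xi)|}
\]
lies between the extreme singular values of $X$. Put $m=|V|_2$. There is a frequency $\xi_1\in\mathcal Z$ with $|t_h(\xi_1)|\lesssim L^{-1}+h^2$, and hence with $|t_h(\xi_1)|\le\eta$. Therefore
\[
s(\xi_1)\ge\frac{m-\eta}{2\eta},\qquad\frac{1-m}2\le s(0)\le1+m .
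\]
If $m\ge\eta^{3/4}$, then $\kappa_2(X)\ge s(\xi_1)/s(0)\gtrsim\eta^{-1/4}$.

Otherwise put $v=\max\{m,\eta\}\le\eta^{3/4}$. The two lower bounds for $s$ give $\|X\|\gtrsim v/\eta$. Theorem~\ref{thm:main}(ii) with $r=2v^{4/3}$ gives $\|X^{-1}\|\ge\eta\|(T+V)^{-1}\|\ge\eta/\varepsilon(r)$. Hence $\kappa_2(X)\gtrsim v^{-1/3}\log^{-\gamma}(1/\eta)$, which proves both claims.
\end{proof}

\begin{remark}
The square of this condition number is the ratio of the extreme eigenvalues of the Schur complement $W+TW^{-1}T$ preconditioned by $(T+V)W^{-1}(T+V)$. For positive semidefinite $T$ and $V=W$, that ratio is at most $2$. Theorem~\ref{thm:prec} shows that no real diagonal shift restores such a bound for the Helmholtz matrix. It does not, by itself, bound the number of GMRES or COCG steps from below.
\end{remark}

\section{Examples}\label{sec:ex}

Both examples concern the undiscretized operator. The first shows that the results above have no one-dimensional analogue.

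\begin{example}\label{ex:1d}
Let $d=1$, let $L$ be a multiple of $\pi$, and take $V=2\eta\cos2x$. The first instability interval of the Mathieu equation has the endpoints $1\pm\eta+O(\eta^2)$ \cite[\S28.6]{DLMF}. Hence $\|(T+V)^{-1}\|\le(1+O(\eta))/\eta$, uniformly in $L$. For $A=\eta I+\iu T$ we have $\|A^{-1}\|\le1/\eta$ and $\|A-\iu(T+V)\|\le\sqrt5\,\eta$. It follows that
\[
\kappa_2\bigl((T+V)^{-1}A\bigr)\le(1+\sqrt5)^2+O(\eta).
\]
\end{example}

\begin{example}
In two dimensions, a grating $a\cos(2\theta\cdot x)$ strongly affects only the waves whose direction is within about $\sqrt a$ of $\pm\theta$. To reach all directions one superposes about $a^{-1/2}$ gratings, and their sum has a root mean square of order $a^{3/4}$. The following theorem makes this precise.
\end{example}

\begin{thm}\label{thm:sharp}
Let $d=2$ and $h=0$. There are absolute constants $c,C>0$ such that, for every sufficiently small $v>0$, there are a real periodic trigonometric polynomial $V$ and a number $e\in[-1/2,1/2]$ with
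\[
\av V=0,\qquad|V|_2=v,\qquad\|V\|_\infty\le Cv\sqrt{\log(1/v)},
\]
and
\[
|\nu(e)-c_2(1+e)|\ge c\,v^{4/3}
\]
whenever $L$ is a sufficiently large multiple of the period of $V$.
\end{thm}

The proof is in Appendix~\ref{app:sharp}. Thus for $d=2$ the exponent $4/3$ in Theorem~\ref{thm:main}(i) cannot be increased, even if $|V|_2$ is replaced by $\|V\|_\infty$.

\section{Conclusion}

In two and three dimensions, on large periodic boxes and fine meshes, a small real diagonal shift of the Helmholtz operator acts on the eigenvalue count near the origin like its mean value. The error is of order $v^{4/3}$ up to logarithms, and this exponent is optimal in two dimensions. The law bounds the high-energy gaps of all bounded potentials on $\R^2$ and $\R^3$. It also limits the lopsided HSS schemes in weakly inhomogeneous media, and it excludes real diagonal shifts as uniformly well-conditioned preconditioners for the damped problem.

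The optimality proved here concerns the eigenvalue count. We have not constructed an actual gap of width $v^{4/3}$. We also do not know whether the counting exponent is optimal for $d=3$, or whether the exponents in Theorem~\ref{thm:prec} are optimal. Systems of equations, such as the piezoelectric model tested in \cite{ZW}, are not covered.

\appendix

\section{Proof of Corollary~\ref{cor:gap}}\label{app:gap}

\begin{proof}
A dilation turns $(-\Delta+V-E)/E$ into $H=-\Delta-I+\tilde V$, with $\|\tilde V\|_\infty\le1/E$. Let $H_L$ be the operator given by the same expression on a cube of side $L$, with periodic boundary conditions. For large $L$, Theorem~\ref{thm:main} applies to $H_L$ with $r=2E^{-4/3}$. Part (i) at $e=0$ gives the statement about $N(E)$ as $L\to\infty$.

By part (ii), the projection $P=\one(|H_L|\le\varepsilon(r))$ has rank at least $rL^d$. We have $P\preceq e^{1-H_L}$, and by the Feynman--Kac formula the kernel of $e^{-H_L}$ is bounded by an absolute constant. Hence $P(x,x)\lesssim1$. The layer of width $2$ along the boundary of the cube has volume $O(L^{d-1})$. So there is a normalized eigenfunction $u$, with eigenvalue $|\lambda|\le\varepsilon(r)$, whose squared norm on this layer is $O(1/(rL))$.

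By Caccioppoli's inequality, $\nabla u$ obeys the same bound on the layer of width $1$. Let $\psi$ be a cutoff with bounded derivatives that vanishes near the boundary of the cube and equals $1$ in the cube outside this thinner layer. Extend $\psi u$ by zero to $\R^d$. Then $\|\psi u\|\to1$ and $\|(H-\lambda)\psi u\|\to0$ as $L\to\infty$. Therefore $\operatorname{dist}(0,\operatorname{spec}H)\le\varepsilon(r)$, and multiplication by $E$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Let $\omega=Mv^{4/3}$, where $M$ is a large constant to be fixed below, and let $n=\lceil\omega^{-1/2}\rceil$. For $1\le l\le2n$, put $p_l=2(\cos(\pi l/n),\sin(\pi l/n))$. Choose $q_l\in\omega^2\Z^2$ with $|q_l-p_l|\le\omega^2$ and $q_{l+n}=-q_l$. Define
\[
V(x)=2a\sum_{l=1}^n\pm\cos(q_l\cdot x),\qquad2na^2=v^2 .
\]
Then $\av V=0$, $|V|_2=v$ and $a\asymp M^{-3/4}\omega$. Choose the signs at random. A grid of spacing $1/n$ in a period cell has polynomially many points in $1/v$, and $|\nabla V|\lesssim na$. So Hoeffding's inequality and a union bound yield signs for which $\|V\|_\infty\lesssim v\sqrt{\log(1/v)}$.

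Work on $\R^2$, with $t(\xi)=|\xi|^2-1$ and $T=t(D)$. Put
\[
z=\iu\omega,\qquad R=(T-z)^{-1},\qquad X=R^{1/2}VR^{1/2},\qquad f(\xi)=|t(\xi)-z|^{-1}.
\]
Note that $f(\xi+q_l)\asymp f(\xi+p_l)$. If $\vartheta$ is the angle between $\xi$ and $p_l$, then $t(\xi+p_l)=|\xi|^2+3+4|\xi|\cos\vartheta$. For fixed $|\xi|$, the condition $|t(\xi+p_l)|\le\mu$ therefore confines $\vartheta$ to at most two arcs of length $O(\sqrt\mu)$. (For $\mu\le1$ it forces $|\xi|\ge1/2$, and for $\mu>1$ the claim is trivial.) Summing over dyadic $\mu'\ge\mu\ge\omega$, we obtain
\[
\sup_\xi\sum_lf(\xi+q_l)\lesssim\sum_\mu\frac{\sqrt{\mu/\omega}}\mu\lesssim\frac1\omega,\qquad
\int f(\xi)f(\xi+q_l)\,d\xi\lesssim\sum_{\mu\le\mu'}\frac{\mu\sqrt{\mu'}}{\mu\mu'}\lesssim\frac1{\sqrt\omega}.
\]
The first bound and the Schur test with weight $f^{1/2}$ give $\|X\|\lesssim a/\omega\lesssim M^{-3/4}$. The second gives $\hs X^2\lesssim v^2\omega^{-1/2}$.

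For large $M$ we may expand
\[
\tau\bigl((T+V-z)^{-1}-R\bigr)=\sum_{k\ge1}(-1)^k\,\tau\bigl(R^{1/2}X^kR^{1/2}\bigr).
\]
The term $k=1$ vanishes because $\av V=0$. Since $v^2\omega^{-3/2}=M^{-3/2}$, the terms with $k\ge3$ have sum
\[
O\bigl(\|R\|\,\|X\|\,\hs X^2\bigr)=O(M^{-9/4}).
\]
The term $k=2$ equals $\frac12\partial_z\tau(VRVR)$. Write $|q_l|^2=4(1+\epsilon_l)$, so that $\epsilon_l=O(\omega^2)$. The identity $1/(bb')=\int_0^1(sb+(1-s)b')^{-2}ds$ gives
\[
\int\frac{(2\pi)^{-2}\,d\xi}{(t(\xi)-z)(t(\xi+q_l)-z)}=-\frac1{4\pi}\int_0^1\frac{du}{(1+\epsilon_l)u^2+z-\epsilon_l}.
\]
As $\int_0^\infty(u^2+z)^{-2}du=\frac\pi4z^{-3/2}$, the term $k=2$ is $(1+o(1))\,v^2z^{-3/2}/32$ as $v\to0$. Its modulus tends to $M^{-3/2}/32$. We now fix $M$ so large that this term dominates. The trace is then bounded below in modulus by an absolute constant $c'>0$ for all small $v$.

Let $\Sigma(e)=\tau(\one(T+V<e))-c_2(1+e)_+$. By the min--max principle, $|\Sigma|\le c_2\|V\|_\infty$. Integration by parts gives the trace formula
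\[
\tau\bigl((T+V-z)^{-1}-R\bigr)=\int\frac{\Sigma(e)\,de}{(e-z)^2};
\]
indeed, the two sides have the same derivative in $z$ and both vanish as $z\to\iu\infty$. Therefore
\[
c'\le\frac\pi\omega\sup_{|e|\le1/4}|\Sigma(e)|+O(\|V\|_\infty),
\]
and the supremum is $\gtrsim\omega$ for small $v$. The counting function is monotone and left-continuous, so $|\Sigma(e)|\gtrsim\omega$ holds at one of its points of continuity $e\in[-1/2,1/2]$. At such a point, $\nu(e)$ converges to $\tau(\one(T+V<e))$ as $L\to\infty$ through multiples of the period.
\end{proof}

\end{document}
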